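# Optimal convergence rates for geodesic distances computed on a weighted neighbourhood graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal X$ be a finite subset, with covering radius $\rho$, of a smooth closed connected manifold of dimension $d\ge2$. Geodesic distances are commonly estimated by shortest paths in the graph that joins the points of $\mathcal X$ at distance at most $r$. We determine how accurate such an estimator can be when the edge weights are free, for all radii between a large multiple of $\rho$ and a small constant. In the worst case over $\mathcal X$, the best uniform error is of order $\rho^2/r$. For $n$ independent points whose density is bounded above and away from zero, it is almost surely of exact order $(\ln n/n)^{2/(d-1)}r^{-(d+1)/(d-1)}$. Weights of this accuracy can be obtained from the sample, given $d$ and a priori bounds on the model. In both cases the error is the one already forced by pairs of points at distance of order $r$: with suitable weights, errors do not accumulate along paths.

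*Keywords:* Geometric inference; geodesic distance; neighbourhood graph; discrepancy

*2020 Mathematics Subject Classification:* Primary 62R30; Secondary 60D05, 05C12

## 1. Introduction

Let $\mathcal X$ be a finite sample of a compact $d$-dimensional manifold $M\subset\mathbb R^D$, and suppose that every point of $M$ is within distance $\rho$ of $\mathcal X$. Since [18], the usual estimator of the geodesic distance joins the sample points at distance at most $r$, weights each edge by its Euclidean length, and computes shortest paths. Only local quantities are stored, and Dijkstra's algorithm recovers the rest.

Aaron and Bodart [3] bounded the error of this estimator by $O(r+\rho^2/r^2)$ on a class of sets wider than manifolds. This led them to the radius $r=\rho^{2/3}$ and the rate $\rho^{2/3}$, and they singled out the choice of $r$ as a difficult question. The bounds of [8], with the refinement noted in [5], give $O(r^2+\rho^2/r^2)$, which is never below the order $\rho$. The second term arises because a path has about $1/r$ vertices, each of which may force a detour of length $\rho^2/r$. Faster rates are known for estimators that leave the graph and reconstruct the manifold: $\rho^2$ in [4], and $(\ln n/n)^{k/d}$ for $n$ random points of a $\mathcal C^k$ manifold in [1].

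We ask what the graph itself permits. Its vertices and edges are kept, but its weights may be chosen freely. No weighting can hide the cost of a single detour. We prove that, on a smooth closed manifold and for $r$ between a large multiple of $\rho$ and a small constant, this is the only obstruction. There are weights for which the total error, between any two vertices, is of the order of one detour (Theorem 2.1).

This gives the sharp worst-case rate $\rho^2/r$ (Corollary 2.1), and the exact almost sure rate for random samples with a density bounded above and away from zero (Theorem 2.2). For instance, on a smooth closed surface and with the radius of [3], the same graph achieves $\ln n/n$ in place of $(\ln n/n)^{1/3}$, and no weights improve on that order. We also deduce a bound for Fréchet expectations (Corollary 2.2).

The design of edge weights that imitate the Euclidean plane has been studied in [10], [11] and [14]; see also [15]. The closest work is that of Burago and Ivanov [10], who built a graph on $\mathbb Z^2$ with bounded degrees, edge lengths and additive error. We use three of their ideas:

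- arranging the weights in layers whose Legendre transforms add up;
- joining several graphs by expensive edges;
- averaging translates of piecewise linear functions, which they suggest for higher dimensions.

When $r$ is a fixed multiple of $\rho$ and $\mathcal X$ is a separated net, our upper bound is a version of their theorem for closed manifolds. Our main concern is the regime $r/\rho\to\infty$, in which the error must be far smaller than the spacing of the points. The number of directions to be served at each place is then unbounded, and the corresponding graphs have to share the vertices of a sample that we do not choose.

Section 2 gives the definitions and the statements, for distances in Section 2.1 and for Fréchet expectations in Section 2.2. All proofs are in Section 3.

## 2. General framework and main results

### 2.1. Estimating geodesic distances

Throughout, $M$ is a compact connected $\mathcal C^\infty$ Riemannian manifold without boundary, of dimension $d\ge2$, with geodesic distance $d_M$.

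**Definition 2.1.** Let $\mathcal G$ be a graph on a finite set $\mathcal X\subset M$. For positive edge weights $w$, let $d_w$ be the shortest-path distance, and put
$$\mathrm{Err}(w)=\max_{X,X'\in\mathcal X}|d_w(X,X')-d_M(X,X')|,\qquad \mathcal E(\mathcal G)=\inf_w\mathrm{Err}(w).$$
We write $\mathcal G_r(\mathcal X)$ for the graph whose edges are the pairs with $d_M(X,X')\le r$.

Adding edges cannot increase $\mathcal E$, since they may be given very large weights. What governs $\mathcal E$ is the width of the empty corridors of $\mathcal X$, a quantity related to visibility in dense forests [16].

**Definition 2.2.** For $\ell\ge0$, let $h(\mathcal X,\ell)$ be the maximum of $\operatorname{dist}(\gamma,\mathcal X)$ over all geodesic segments $\gamma$ of length $\ell$. The covering radius of $\mathcal X$ is $\rho(\mathcal X)=h(\mathcal X,0)$.

Clearly $h(\mathcal X,\ell)\le\rho(\mathcal X)$.

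**Theorem 2.1.** *There exist $C_M,r_M>0$, depending only on $M$, such that the following holds for every finite $\mathcal X\subset M$ and every $r$ with $C_M\rho(\mathcal X)\le r\le r_M$.*

*(i) There are weights $w$ on $\mathcal G_r(\mathcal X)$ with*
$$\mathrm{Err}(w)\le C_M\,\frac{h(\mathcal X,r/C_M)^2}{r}.$$
*Each weight differs from the geodesic length of its edge by at most the same amount.*

*(ii) There are $x,x'\in M$ with*
$$\mathcal E\big(\mathcal G_r(\mathcal X\cup\{x,x'\})\big)\ge\frac{h(\mathcal X,2r)^2}{C_M\,r}.$$

Thus (i) is sharp for each individual sample, up to constants, a constant factor in the radius, and the addition of two points.

**Corollary 2.1.** *If $0<C_M\rho\le r\le r_M$, then, with constants $c,C>0$ depending only on $M$,*
$$c\,\frac{\rho^2}{r}\le\sup_{\mathcal X:\ \rho(\mathcal X)\le\rho}\mathcal E(\mathcal G_r(\mathcal X))\le C\,\frac{\rho^2}{r}.$$

Now let $M$ be a submanifold of $\mathbb R^D$. Let $\mathcal X_n=\{X_1,\dots,X_n\}$ be independent points with a density $f$ on $M$ such that $0<f_0\le f\le f_1<\infty$. The observable graph $\widehat{\mathcal G}_r(\mathcal X_n)$ joins the pairs with $\|X_i-X_j\|\le r$. Put
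$$\rho_n=\Big(\frac{\ln n}{n}\Big)^{1/d},\qquad \mathcal R_n(r)=\Big(\frac{\ln n}{n}\Big)^{2/(d-1)}r^{-(d+1)/(d-1)}.$$
We write e.a.s. for "almost surely, for all large $n$".

**Theorem 2.2.** *There is a constant $C$, depending on $M,f_0,f_1$, such that e.a.s., simultaneously for all $r\in[C\rho_n,1/C]$,*
$$C^{-1}\mathcal R_n(r)\le\mathcal E\big(\widehat{\mathcal G}_r(\mathcal X_n)\big)\le C\,\mathcal R_n(r).$$
*Moreover, there are weights $\hat w$ with $\mathrm{Err}(\hat w)\le C\mathcal R_n(r)$ e.a.s. in this range, which depend only on the sample, on $r$ and $d$, and on a priori bounds for $f$ and for the regularity of $M$.*

As the statement is uniform in $r$, it covers radii chosen from the data.

**Remark 2.1.** The lower bounds hold even when $M$ is known. They measure the cost of using only edges of length at most $r$, and they do not apply to the reconstruction methods of [1] and [4]. Our weights $\hat w$ are in fact fitted to such a reconstruction. We make no claim about the time needed to compute them, and we do not treat boundaries or the nonsmooth sets of [3].

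### 2.2. Estimating Fréchet expectations

Fix $k\ge1$ and let $\Phi(x)=\mathbb E\,d_M(x,X_1)^k$. As in [3], assume that $\Phi$ has a unique minimizer $x^*$, is $\mathcal C^2$ near $x^*$, and has a positive definite Hessian there. Let $\hat x$ be a sample point that minimizes $\sum_jd_{\hat w}(\cdot,X_j)^k$.

**Corollary 2.2.** *Under this assumption and those of Theorem 2.2,*
$$d_M(\hat x,x^*)=O\big(\mathcal R_n(r)^{1/2}+\rho_n\big)\quad\text{e.a.s.}$$

For $d=2$ and $r=\rho_n^{2/3}$ this is $(\ln n/n)^{1/2}$, whereas [3] gives $(\ln n/n)^{1/6}$.

## 3. Proofs of the results

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $d$ in Section 3.1, and on the model afterwards.

We begin with a discretization of the length functional in a thin tube around a geodesic. Let $m=d-1$. For $\theta=(\eta,\Theta)$, where $\eta\in\mathbb R$ and $\Theta$ is a quadratic form on $\mathbb R\times\mathbb R^m$, and for $u\in\mathbb R^m$, put
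$$\mathsf q=|u|^2+\Theta(1,u),\qquad L(\theta,u)=\frac{\mathsf q}{1+\sqrt{1+\eta^2\mathsf q}}.$$
Then $L$ is smooth near the origin, $L(0,u)=|u|^2/2$, and
$$\sqrt{1+\eta^2\mathsf q}=1+\eta^2L.\tag{3.1}$$
Given a field $\theta(t,y)$ on $\mathbb R\times\mathbb R^m$, the *action* of a curve $y(t)$ is
$$\mathcal A(y)=\int L\big(\theta(t,y(t)),\dot y(t)\big)\,dt.$$
Its critical curves are called *extremals*.

Let $\mathbb L\supset\mathbb Z^m$ be a lattice, $(u_i)_{i\in I}$ a finite family in $\mathbb L$, and $\varepsilon=2^{-K}$. The *nodes* are the points $(\varepsilon j,y)$ with $j\in\{0,\dots,2^K\}$, $y\in\varepsilon\mathbb L$ and $|y|\le2$. A *link* of type $i$ goes from a node $(t,y)$ to a node $(t+\varepsilon,y+\varepsilon u_i)$. A *chain* is a nonempty sequence of consecutive links. When links have costs, the cost of a chain is their sum.

**Proposition 3.1.** *There exist $\mathbb L$, a family $(u_i)$ with $|u_i|\le1/2$, and constants $\sigma,b_0,\varepsilon_0,C_0>0$, all depending only on $d$, with the following property. If $\|\theta\|_{\mathcal C^2}\le\sigma$ and $\varepsilon\le\varepsilon_0$, the links can be given costs in $[-C_0\varepsilon,C_0\varepsilon]$ such that:*

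*(a) The end nodes of any chain are joined by a curve with $|\dot y|\le1$ whose action is at most the cost of the chain plus $C_0\varepsilon$.*

*(b) Let $y$ be an extremal on $[0,1]$ with $|y|\le1$ and $|\dot y|\le b_0$, and let $[t_0,t_1]\subset[0,1]$ have length at least $C_0\varepsilon$. Then some chain has its times in $[t_0+\varepsilon,t_1-\varepsilon]$, its end nodes within $C_0\varepsilon$ of $(t_0,y(t_0))$ and $(t_1,y(t_1))$, and cost at most $\mathcal A(y|_{[t_0,t_1]})+C_0\varepsilon$.*

### 3.1. Proof of Proposition 3.1

Let $H(p,\theta)$ be the Legendre transform of $L$ in $u$, defined near the origin. It is smooth, and $H(p,0)=|p|^2/2$. We treat $\theta$ as an additional momentum variable. Write $z=(p,\theta)\in\mathbb R^q$ and
$$\mathcal H(z)=H(p,\theta)+V(\theta),\qquad V(\theta)=\Lambda|\theta|^2-\langle\partial_\theta H(0),\theta\rangle .$$
Then $\nabla\mathcal H(0)=0$. Fix $\Lambda$ large, and then $R\le1$ small, so that on the closed ball $\mathbb B_R$ centred at $0$ the Hessian of $\mathcal H$ is positive definite and $|\nabla\mathcal H|\le1/2$.

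**Lemma 3.1.** *There exist $b\in(0,R/4]$, a finite family $(s_i)_{i\in I}$ in $\mathbb Q^q$ with $|s_i|\le R/8$, and a Hölder map $W:[0,1]\to\mathbb R^I$ such that the functions*
$$F(z,\omega)=\max_{i\in I}\big(\langle s_i,z\rangle-W_i(\omega)\big),\qquad \bar F(z)=\int_0^1F(z,\omega)\,d\omega$$
*satisfy $\bar F\le\mathcal H$ on $\mathbb B_R$ and $\bar F=\mathcal H$ on $\mathbb B_b$.*

*Proof.* Let
$$T(z)=\max(0,z_1,\dots,z_q),\qquad \mathcal D=(-1)^{q+1}\partial_1\cdots\partial_q(\partial_1+\dots+\partial_q).$$
Since $\sum_k\partial_kT=1-\prod_k\mathbf 1_{\{z_k<0\}}$, the distribution $\mathcal DT$ is the Dirac mass at $0$. Let $\kappa_a$ be the probability density proportional to $\prod_k(1-z_k^2/a^2)_+^{q+2}$. It is of class $\mathcal C^{q+1}$.

Put $\mu=R/8$, and choose $b\le R/4$ so that $|\nabla\mathcal H|\le\mu/4$ on $\mathbb B_{4b}$. Take smooth functions $\psi,\chi$ with values in $[0,1]$, where $\psi=0$ on $\mathbb B_b$, $\psi=1$ outside $\mathbb B_{2b}$, $\chi=1$ on $\mathbb B_{2b}$, and $\chi=0$ outside $\mathbb B_{3b}$. For a small rational $\alpha\in(0,\mu/4]$, the function
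$$G=\mathcal H-\alpha\psi-\alpha\,T*\kappa_{4b}$$
is convex and $\mathcal C^{q+1}$ on $\mathbb B_R$, and $|\nabla G|\le\mu/2$ on $\mathbb B_{4b}$.

Given $\zeta>0$, take finitely many tangent planes of $G$ at points of $\mathbb B_{4b}$ and perturb them slightly. This gives a maximum $P$ of affine functions, with rational slopes of norm at most $3\mu/4$, such that $P\le G+\zeta$ on $\mathbb B_R$ and $P\ge G-\zeta$ on $\mathbb B_{4b}$. Put
$$E=\chi\,(G-P*\kappa_a)=\chi\,(G-G*\kappa_a)+\chi\,\big((G-P)*\kappa_a\big).$$
By choosing first $a$ and then $\zeta$ small, we make $\|E\|_{\mathcal C^{q+1}}$ as small as we wish. We may therefore assume that $|\mathcal DE|\le\alpha\kappa_{4b}/2$, and that $P*\kappa_a+E\le G+\alpha$ on $\mathbb B_R$.

Then $\nu=\kappa_{4b}+\mathcal DE/\alpha$ is a probability density. The function
$$\bar F:=P*\kappa_a+\alpha\,T*\nu=P*\kappa_a+E+\alpha\,T*\kappa_{4b}$$
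equals $\mathcal H-\alpha\psi$ on $\mathbb B_{2b}$, and is at most $\mathcal H$ on the rest of $\mathbb B_R$. It is the mean of $P(z-U)+\alpha T(z-U')$, where $(U,U')$ has density $\kappa_a\otimes\nu$. This random function is a maximum of affine functions, with fixed rational slopes of norm at most $\mu$ and with intercepts affine in $(U,U')$.

It remains to write $(U,U')$ as a Hölder function of a uniform variable. Compose Hilbert's curve $[0,1]\to[0,1]^{2q}$, which is Hölder and preserves measure, with the Hölder quantile functions of the factors of $\kappa_a\otimes\kappa_{4b}$. This parametrizes $\kappa_a\otimes\kappa_{4b}$. The ratio $\nu/\kappa_{4b}$ pulls back to a probability density on $[0,1]$ with values in $[1/2,3/2]$. Precomposing with its quantile function, which is Lipschitz, gives the required map. □

Let $\beta\in(0,1]$ be a Hölder exponent of $W$, and let $\delta=\beta/5$. Call $S\subset[0,1)$ *$k$-regular* if it has exactly one point in each half-open dyadic interval of length $2^{-k}$. Write $F_S=\sum_{\omega\in S}F(\cdot,\omega)$.

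**Lemma 3.2.** *For $k\ge1$, every $k$-regular set splits into two $(k-1)$-regular sets $S',S''$ such that, on $\mathbb R^q$,*
$$\|F_{S'}-F_{S''}\|_\infty\le Ck^C2^{-\beta k},\qquad \operatorname{Lip}(F_{S'}-F_{S''})\le Ck^C.$$

*Proof.* The Beck–Fiala theorem [7] states that any finite family of vectors of $\ell^1$ norm at most $1$ has a signed sum of $\ell^\infty$ norm at most $2$. We first derive a consequence, following Beck's argument for boxes [6].

Let $\tau_{l,e}$ be signed measures on $\mathbb R^J$ of total variation at most $C$, where $1\le l\le N$ and $e$ takes at most $C$ values. We claim that there are signs $\epsilon_l$ such that
$$\Big|\sum_l\epsilon_l\tau_{l,e}(O)\Big|\le C(\ln 2N)^{2J}\tag{3.2}$$
for all $e$ and all products $O$ of open or closed half-lines.

To see this, cut each axis into $O(N)$ cells, which are points or open intervals, so that the slab over each open interval has mass at most $1$ for $\sum_{l,e}|\tau_{l,e}|$. Group consecutive cells dyadically, and call a product of such groups a box. Each point lies in $O((\ln2N)^J)$ boxes. Hence the Beck–Fiala theorem gives signs for which the signed sum is $O((\ln2N)^J)$ on every box and for every $e$. Each $O$ is a disjoint union of $O((\ln2N)^J)$ boxes and a set of mass at most $J$. This proves (3.2).

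Now pair the points of $S$ that lie in sibling dyadic intervals. Let $a_l,a'_l\in\mathbb R^I$ be the values of $W$ on the $l$th pair $(\omega_l,\omega'_l)$, so that $|a_l-a_l'|\le C2^{-\beta k}$. Let $\lambda_l$ be the uniform probability measure on the segment $[a_l,a'_l]$.

Order $I$, and let $O_i(z)$ be the set of $a\in\mathbb R^I$ for which $i$ is the first index maximizing $\langle s_i,z\rangle-a_i$. It is the preimage of a product of half-lines under the map $a\mapsto(a_i-a_{i'})_{i'\ne i}$. We have
$$F(z,\omega_l)-F(z,\omega'_l)=\sum_i(a'_l-a_l)_i\,\lambda_l(O_i(z))$$
and, for almost every $z$,
$$\nabla F(z,\omega_l)-\nabla F(z,\omega'_l)=\sum_is_i\,(\delta_{a_l}-\delta_{a'_l})(O_i(z)).$$
Apply (3.2) to the images under these maps of the measures $2^{\beta k}(a'_l-a_l)_i\lambda_l$ and $\delta_{a_l}-\delta_{a'_l}$. The sign $\epsilon_l$ decides which point of the $l$th pair goes to $S'$. □

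A *block* is a subset of $\{0,\dots,2^K-1\}$ of the form $\{l2^k,\dots,(l+1)2^k-1\}$. The next lemma allows the argument $z$ to move. Its random ordering is of the kind used for scrambled nets [13].

**Lemma 3.3.** *Let $\mathcal Z$ be a family of at most $\varepsilon^{-C}$ curves $z:[0,1]\to\mathbb R^q$, each $1$-Lipschitz. If $\varepsilon$ is small enough, there are $\omega_0,\dots,\omega_{2^K-1}$ such that, for every block $B$ and every $z\in\mathcal Z$,*
$$\Big|\sum_{j\in B}\big(F(z_j,\omega_j)-\bar F(z_j)\big)\Big|\le C|B|^{-\delta},\qquad\text{where }z_j=z(\varepsilon j).$$

*Proof.* Take a $K'$-regular set $S_0$, with $K'\ge K$ so large that $\|2^{-K'}F_{S_0}-\bar F\|_\infty\le\varepsilon^2$. Split it recursively by Lemma 3.2. Every $k$-regular set $S$ obtained in this way, with $k\le K$, satisfies
$$\|F_S-2^k\bar F\|_\infty\le2^k\varepsilon^2+C\sum_{i>k}2^{k-i}i^C2^{-\beta i}\le C2^{-\delta k}.\tag{3.3}$$
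Keep one $K$-regular set and the binary tree below it. At each vertex of this tree, order the two children by an independent fair coin. Let $(\omega_j)$ list the leaves in the resulting order. Each block $B$ then carries a set $S(B)$ of the tree.

Fix $z$ and a block $B$ of size $2^k$. For $0\le i\le k$, put
$$Y_i=2^{-i}\sum_{B'\subset B,\ |B'|=2^i}\ \sum_{j\in B'}F_{S(B')}(z_j),$$
where $B'$ ranges over blocks. Then $Y_0=\sum_BF(z_j,\omega_j)$, and $|Y_k-\sum_B\bar F(z_j)|\le C|B|^{-\delta}$ by (3.3).

If $B'$ has size $2^i$ and halves $B_1,B_2$, its contribution to $Y_{i-1}-Y_i$ is
$$2^{-i}\Big(\sum_{j\in B_1}-\sum_{j\in B_2}\Big)\big(F_{S(B_1)}-F_{S(B_2)}\big)(z_j).$$
This changes sign with the coin at $S(B')$. When the coins are revealed from the top down, these contributions are therefore martingale differences. By Lemma 3.2, each is bounded by $CK^C\min(2^{-\beta i},\varepsilon2^i)$.

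There are at most $1/(\varepsilon2^i)$ contributions for each $i$. The squares of their bounds thus sum to at most
$$CK^C\sum_{i\le K}\min(2^{-\beta i},\varepsilon2^i)\le CK^C\varepsilon^{\beta/2}.$$
Azuma's inequality gives
$$\mathbb P\big(|Y_0-Y_k|>\varepsilon^{\delta}\big)\le2\exp\big(-cK^{-C}\varepsilon^{-\beta/10}\big).$$
Since $\varepsilon^\delta\le|B|^{-\delta}$, a union bound over $B$ and $z$ completes the proof. □

**The costs.** Along an extremal, put $p=\partial_uL$, $z(t)=(p(t),\theta(t,y(t)))$ and $(\bar u,\bar v)=\nabla\mathcal H(z)$. Hamilton's equations read
$$\dot y=\bar u,\qquad \dot p=(\partial_y\theta)^{\mathsf T}\big(\nabla V(\theta)-\bar v\big).\tag{3.4}$$
In particular $|\dot z|\le C\sigma$. Call a solution on $[0,1]$ *admissible* if $|y(0)|\le3$ and $|p(0)|\le R/3$. For small $\sigma$, it satisfies $|z|\le R/2$, and it is a Lipschitz function of its initial data.

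The curves $z+\lambda$, with $z$ admissible and $\lambda\in\mathbb B_{R/2}$, therefore have a uniform $\varepsilon^2$-net with at most $\varepsilon^{-C}$ elements. Apply Lemma 3.3 to this net, and write $F_j=F(\cdot,\omega_j)$. Passing from the net to the whole family costs $O(\varepsilon^2|B|)=O(1/|B|)$. By Lemma 3.1, for all such $z$ and $\lambda$ and all blocks $B$,
$$\sum_{j\in B}(F_j-\mathcal H)(z_j+\lambda)\le C_1|B|^{-\delta}.\tag{3.5}$$
If $|z_j+\lambda|\le b$ for all $j\in B$, the same bound holds for the absolute value of the sum.

Write $s_i=(u_i,v_i)$, according to the splitting $z=(p,\theta)$. As the $u_i$ are rational, they lie in a lattice $\mathbb L\supset\mathbb Z^m$. The link of type $i$ that starts at $x=(\varepsilon j,y)$ is given the cost
$$\varepsilon\big[V(\theta(x))-\langle\theta(x),v_i\rangle+W_i(\omega_j)\big].$$

Consider a chain over a block $B=\{a,\dots,a+N-1\}$, with nodes $x_j=(\varepsilon j,y_j)$ and types $i_j$. Consider also an admissible extremal $y(t)$, and let $\mathcal A$ be its action over the same time interval. For blocks $B'\subset B$, put
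$$e_j=\frac{y_j-y(\varepsilon j)}{\varepsilon},\qquad g_j=\mathcal H(z_j)-\langle z_j,s_{i_j}\rangle+W_{i_j}(\omega_j),\qquad\Gamma_{B'}=\sum_{j\in B'}g_j .$$

**Lemma 3.4.** *If $\sigma$ is small enough and $|e_a|\le m$, then $\Gamma_B\ge-C_1N^{-\delta}$ and*
$$\Big|\frac{\mathrm{cost}-\mathcal A}{\varepsilon}-\langle p_{a+N},e_{a+N}\rangle+\langle p_a,e_a\rangle-\Gamma_B\Big|\le\frac{\Gamma_B}2+C(\varepsilon N+N^{-\delta}).\tag{3.6}$$

*Proof.* Let $\Delta_{B'}=\sum_{j\in B'}(s_{i_j}-\nabla\mathcal H(z_j))$, so that $|\Delta_{B'}|\le|B'|$. By definition of $F_j$,
$$W_{i_j}(\omega_j)\ge\langle s_{i_j},z_j+\lambda\rangle-F_j(z_j+\lambda).$$
Together with (3.5), this gives
$$\Gamma_{B'}\ge\langle\lambda,\Delta_{B'}\rangle-C|B'||\lambda|^2-C_1|B'|^{-\delta}.$$
Choosing $\lambda=c\Delta_{B'}/|B'|$, we get
$$\Gamma_{B'}\ge c\,\frac{|\Delta_{B'}|^2}{|B'|}-C_1|B'|^{-\delta}.\tag{3.7}$$
This proves the first assertion. Put $Q=\Gamma_B+(C_1+1)N^{-\delta}$, so that $Q\ge N^{-\delta}$.

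Summing (3.7) over the blocks of size $\ell$ in $B$ gives
$$\sum_{|B'|=\ell}|\Delta_{B'}|^2\le C(\ell Q+N\ell^{-\delta}).\tag{3.8}$$
The complement in $B$ of one such block is a union of blocks of sizes $\ell,2\ell,\dots,N/2$. Hence (3.7) also gives $\Gamma_{B'}\le\Gamma_B+C\ell^{-\delta}$, and so
$$|\Delta_{B'}|^2\le C(\ell Q+\ell^{1-\delta})\le CNQ\,(\ell/N)^{1-\delta}.\tag{3.9}$$
Now $e_{j+1}-e_j=u_{i_j}-\bar u_j+O(\varepsilon)$, and every initial segment of $B$ is a union of blocks of distinct sizes. As $NQ\ge1\ge\varepsilon N$, we deduce from (3.9) that
$$\max_j|e_j|\le C\sqrt{NQ}.\tag{3.10}$$

Let $L_j$, $\theta_j$ and $J_j$ be the values of $L$, $\theta$ and $\partial_y\theta$ on the extremal at time $\varepsilon j$. Then $L_j=\langle p_j,\bar u_j\rangle-\mathcal H(z_j)+V(\theta_j)$. The cost of the $j$th link, divided by $\varepsilon$, is therefore exactly
$$g_j+L_j+\langle p_j,u_{i_j}-\bar u_j\rangle+\big[V(\theta(x_j))-V(\theta_j)-\langle\theta(x_j)-\theta_j,v_{i_j}\rangle\big].$$
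By (3.4) and the trivial bound $\varepsilon|e_j|\le C$, the third term equals
$$\langle p_{j+1},e_{j+1}\rangle-\langle p_j,e_j\rangle-\varepsilon\langle\nabla V(\theta_j)-\bar v_j,J_je_j\rangle+O(\varepsilon).$$
By Taylor's formula, the bracket equals
$$\varepsilon\langle\nabla V(\theta_j)-v_{i_j},J_je_j\rangle+O(\sigma\varepsilon^2|e_j|^2).$$
Moreover $\sum_jL_j=\mathcal A/\varepsilon+O(\varepsilon N)$. In view of (3.10), the left-hand side of (3.6) is at most $\varepsilon|\mathcal Y|+C\varepsilon N+C\sigma Q$, where
$$\mathcal Y=\sum_{j\in B}\langle v_{i_j}-\bar v_j,\phi_j\rangle,\qquad\phi_j=J_je_j.$$

To bound $\mathcal Y$, write
$$\phi_j=\phi_a+\sum(\phi_{\min B_2}-\phi_{\min B_1}),$$
where the sum is over the pairs of left and right sibling blocks $B_1,B_2\subset B$ with $j\in B_2$. For siblings of size $\ell$, (3.10) yields
$$|\phi_{\min B_2}-\phi_{\min B_1}|\le C\sigma\big(|\Delta_{B_1}|+\varepsilon\ell\sqrt{NQ}\big).$$
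In $\mathcal Y$, this difference is paired with the $v$-component of $\Delta_{B_2}$. Summing over the dyadic sizes $\ell\le N$ and using (3.8) and (3.9), we obtain
$$|\mathcal Y|\le CN+C\sigma\sum_\ell\Big(\ell Q+N\ell^{-\delta}+\varepsilon N^2Q\,(\ell/N)^{(1-\delta)/2}\Big)\le CN+C\sigma NQ.$$
The left-hand side of (3.6) is thus at most $C\sigma Q+C\varepsilon N$. It remains to take $C\sigma\le1/2$. □

**Proof of (a).** Split the index range of the chain into blocks, with at most two of each size. Over one block, the mean slope of the chain has norm at most $R/8$. The extremal that leaves its first node with momentum $p$ has mean slope $p+O(\sigma)$ over that block. By Brouwer's theorem, some $p$ with $|p|\le R/4$ leads to its last node. This extremal is admissible for small $\sigma$.

Lemma 3.4, with $e_a=e_{a+N}=0$, shows that its action exceeds the cost over the block by at most $C\varepsilon(\varepsilon N+N^{-\delta})$. These errors sum to $O(\varepsilon)$. The concatenation of the extremals is the required curve.

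**Proof of (b).** Take $b_0=b/4$. For small $\sigma$, the given extremal is admissible and satisfies $|z|\le b/2$. Let $N_0$ be a large power of $2$. Take the largest subinterval of $[t_0+\varepsilon,t_1-\varepsilon]$ with ends in $\varepsilon N_0\mathbb Z$. Split its index range into blocks of size at least $N_0$, with at most two of each size.

Start from a node with $|e|\le m$. We extend the chain block by block, keeping $|e|\le m$ at the end of each block. The constraint $|y_j|\le2$ holds automatically, since all slopes are at most $1/2$.

Let $B=\{a,\dots,a+N-1\}$ be the next block, and put
$$Y=\frac{y(\varepsilon(a+N))-y_a}{\varepsilon}=\sum_{j\in B}\bar u_j+O(1).$$
For $\lambda\in\mathbb R^m$ with $|\lambda|\le b/2$, consider the convex function
$$\Psi(\lambda)=\sum_{j\in B}F_j\big(z_j+(\lambda,0)\big)-\langle\lambda,Y\rangle .$$
The two-sided form of (3.5) gives $\Psi(\lambda)-\Psi(0)\ge cN|\lambda|^2-C$. A minimizer $\lambda$ thus satisfies $|\lambda|\le CN^{-1/2}$, and it is interior if $N_0$ is large.

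Consequently $Y=\sum_jY_j$, where $Y_j$ is a convex combination of those $u_i$ whose index attains the maximum in $F_j(z_j+(\lambda,0))$. By the Shapley–Folkman lemma [17], all but $m$ of the $Y_j$ can be taken equal to one of these $u_i$. Rounding the others gives maximizing indices $i_j$ with
$$|e_{a+N}|=\Big|\sum_ju_{i_j}-Y\Big|\le m.$$
For these indices, (3.5) and the convexity of $\mathcal H$ give
$$\begin{aligned}\Gamma_B&=\sum_{j\in B}\Big(\mathcal H(z_j)-F_j\big(z_j+(\lambda,0)\big)+\langle\lambda,u_{i_j}\rangle\Big)\\&\le C_1N^{-\delta}+\Big\langle\lambda,\sum_{j\in B}(u_{i_j}-\bar u_j)\Big\rangle\le CN^{-\delta}.\end{aligned}$$
Now sum (3.6) over the blocks. The terms $\langle p,e\rangle$ telescope, and the errors sum to $O(1)$. The two omitted ends of $[t_0,t_1]$ have action $O(\varepsilon)$. This proves (b). □

### 3.2. Proof of Theorem 2.1

Multiplying the metric by a constant only changes $C_M$ and $r_M$. By compactness, we may thus assume that the injectivity radius is as large as we wish. We may also assume that, in Fermi coordinates of size $20$ around any geodesic, the metric is as close to the Euclidean one in $\mathcal C^4$ as we wish.

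Consider a triangle $x,z,x'$ with sides at most $10$. Put $a=d_M(x,z)$ and $a'=d_M(z,x')$, and let $\phi$ be the turning angle at $z$ of the broken geodesic. Then
$$a+a'-d_M(x,x')\ge c\,\phi^2\min(a,a'),\tag{3.11}$$
$$a+a'-d_M(x,x')\ge c\,\frac{\operatorname{dist}(z,[x,x'])^2}{a+a'}.\tag{3.12}$$
Both inequalities are elementary in constant curvature. They transfer to $M$ by comparison with a lower and an upper curvature bound respectively (see [9]).

**Proof of (ii).** Suppose that two vertices satisfy $r<d_M(x,x')\le4r$, and that all the other vertices are at distance at least $h$ from $[x,x']$. For any weights of finite error, let $z$ be the second vertex of a shortest path from $x$ to $x'$. Then $z\ne x'$ and $d_w(x,x')=d_w(x,z)+d_w(z,x')$. The left-hand side of (3.12) is therefore at most $3\,\mathrm{Err}(w)$. Hence
$$\mathcal E(\mathcal G_r)\ge c\,h^2/r.\tag{3.13}$$
Apply this to the ends of a segment that realizes $h(\mathcal X,2r)$.

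**Proof of (i).** Two large constants $A$ and $C_2$ will be fixed below. Constants written $c$ or $C$ do not depend on them. Let $\varepsilon$ be the power of $2$ in $(r/(2C_2),r/C_2]$, and put
$$h=h(\mathcal X,r/C_M),\qquad\eta=10h/\varepsilon .$$
We have $0<h\le r/C_M$, where positivity comes from $d\ge2$. We choose $C_M$ and $r_M$ last, so $\eta$ and $\varepsilon$ may be assumed as small as needed. In particular $A\eta\le1$. It suffices to achieve an error $O(\eta^2\varepsilon)$.

*Step 1: tubes.* For a unit vector $\xi$, let $\gamma_\xi$ be its geodesic and $E_1,\dots,E_m$ a parallel orthonormal normal frame. Use the coordinates
$$(t,y)\longmapsto\exp_{\gamma_\xi(t-1/4)}\Big(\eta\sum_iy_iE_i\Big).$$
The *tube* of $\xi$ is the region $-1\le t\le2$, $|y|\le4$.

In Fermi coordinates, the difference between the metric and the Euclidean metric vanishes on the axis together with its first derivatives. By Taylor's formula, the metric therefore reads $dt^2+\eta^2(|dy|^2+\Theta)$, where $\Theta$ is small in $\mathcal C^2$ on $\{|t|,|y|\le5\}$, uniformly in $\eta$. After cutting $\Theta$ off outside the tube, Proposition 3.1 applies to $\theta=(\eta,\Theta)$.

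By (3.1), a curve $y(t)$ in the tube, defined over $[t_0,t_1]$, has
$$\text{length}=t_1-t_0+\eta^2\mathcal A(y).\tag{3.14}$$
Let $x=(t,y)$ and $x'=(t',y')$ lie in the tube. Using a coordinate segment, we see that
$$t'-t\ge\varepsilon/12\ \text{ and }\ |t'-t|+|y'-y|=O(\varepsilon)\quad\Longrightarrow\quad d_M(x,x')\le t'-t+O(\eta^2\varepsilon).\tag{3.15}$$

Orthonormalize the coordinate frame at $x$, starting with $e_\xi(x)=\partial_t/|\partial_t|$. For $x$ in the tube and any $x'$ with $d_M(x,x')\le5$, we have in this frame
$$\big|\exp_x^{-1}x'-\big(t'-t,\ \eta(y'-y)\big)\big|\le\frac{\eta}{10}\big(|t'-t|+|y'-y|\big).\tag{3.16}$$
Indeed, in the Fermi coordinates $(t,Y)=(t,\eta y)$, the map $(x,x')\mapsto\exp_x^{-1}x'-(x'-x)$ is small in $\mathcal C^2$. It vanishes when $x=x'$, and also when both points are on the axis. It is thus bounded by a small multiple of $|Y||t'-t|+|Y'-Y|$. Orthonormalization changes the Fermi frame by only $O(\eta^2)$.

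*Step 2: a family of tubes.* Let $\varphi_t$ be the geodesic flow on the unit tangent bundle, endowed with the Sasaki metric. Fix a small $c_0>0$. Take a maximal family $\Xi$ of unit vectors whose arcs $\varphi_{[0,1/8]}\xi$ are at mutual distance at least $c_0\eta$.

By maximality and the Lipschitz property of the flow, every unit vector is within $Cc_0\eta$ of some $\varphi_s\xi$ with $\xi\in\Xi$ and $|s|\le1/8$. The two orbits remain $Cc_0\eta$-close for bounded times. If $c_0$ is small, this yields:

(T) Every geodesic segment of length at most $1/2$ is, in some tube of the family, the restriction to an interval $[t_0,t_1]\subset[0,1]$ of an extremal on $[0,1]$ with $|y|\le1$ and $|\dot y|\le b_0$.

Two tubes $\xi,\xi'$ are *aligned* at a common point $x$ if the lines spanned by $e_\xi(x)$ and $e_{\xi'}(x)$ form an angle at most $A\eta$. In that case, the arc of $\xi'$ lies within $CA\eta$ of $\pm\varphi_{[-5,5]}\xi$. A neighbourhood of this size has volume at most $C(A\eta)^{2d-2}$. The open $c_0\eta/2$-neighbourhoods of the arcs are disjoint, and each has volume at least $c\eta^{2d-2}$. So each tube is aligned, at some point, with at most $CA^{2d-2}$ tubes.

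*Step 3: placing the nodes on the sample.* Equip each tube with the nodes, links and costs of Proposition 3.1. The *cell* of a node $(t,y)$ is the set $\{|t'-t|\le\varepsilon/4,\ |y'-y|\le\varepsilon\}$. Two distinct nodes, of the same tube or of different tubes, *conflict* if their cells have a common point at which their tubes are aligned.

Each node conflicts with fewer than $k$ nodes, where $k$ depends only on $M$ and $A$. To see this, fix a cell of $\xi$ and a tube $\xi'$. Let $x,x'$ belong to both, with the tubes aligned at $x$. By (3.16) for $\xi$, the vector $\exp_x^{-1}x'$ has norm at most $\varepsilon$, and its component orthogonal to $e_{\xi'}(x)$ is at most $CA\eta\varepsilon$. By (3.16) for $\xi'$, the $\xi'$-coordinates of $x$ and $x'$ differ by at most $CA\varepsilon$. This bounds the number of conflicting nodes in $\xi'$, and Step 2 bounds the number of tubes $\xi'$.

Each cell contains at least $k$ points of $\mathcal X$. Indeed, put $\ell=\varepsilon/(30k)$, so that $h\le r/C_M<\ell$ for large $C_M$. Follow the geodesic from the node in the direction $e_\xi$ for a length $\varepsilon/10$. It contains $k$ segments of length $\ell$ separated by gaps of length $2\ell$. Each passes within $h$ of a point of $\mathcal X$, and these points are distinct. As $h=\eta\varepsilon/10$, they lie in the cell by (3.16).

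We can therefore assign greedily to each node a *host* in $\mathcal X$, lying in its cell, so that conflicting nodes have different hosts. A point may host many nodes, but two distinct nodes with the same host belong to tubes that are not aligned there.

*Step 4: the weights.* A link of cost $\mathsf c$, whose first and last nodes have hosts $X$ and $X'$, gives an edge $XX'$ of weight
$$t(X')-t(X)+\eta^2\mathsf c,$$
where $t$ is the time coordinate of its tube. This weight is positive, and $d_M(X,X')\le2\varepsilon\le r$.

Consider a chain whose end nodes have hosts $X,X'$. Its total weight is $t(X')-t(X)+\eta^2\,\mathrm{cost}$. Take the curve given by Proposition 3.1(a), remove a time $\varepsilon/3$ at each end, and join what remains to $X$ and $X'$. By (3.14) and (3.15),
$$\text{weight of the chain}\ge d_M(X,X')-C_3\eta^2\varepsilon,\tag{3.17}$$
where $C_3$ does not depend on $A$ or $C_2$. Moreover,
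$$t(X')-t(X)\ge\varepsilon/2,\qquad |y(X')-y(X)|\le5\big(t(X')-t(X)\big).$$
By (3.16), the geodesic from $X$ to $X'$ then has length at least $\varepsilon/3$, and it makes an angle at most $6\eta$ with $e_\xi$ at both ends.

We also join every pair with $d_M(X,X')\le r$ by a *toll edge* of weight $d_M(X,X')+C_3\eta^2\varepsilon$. Let $w$ be the least weight among parallel edges. By (3.17), $|w-d_M|\le C_3\eta^2\varepsilon$ on every edge.

*Step 5: no path is too short.* Split a path into toll edges and maximal *runs*, where a run follows one chain either forwards or backwards. Replace each piece by the minimizing geodesic between its ends.

Suppose that two consecutive runs meet at $X$. If they meet at the same node, then by maximality the direction of time is reversed, and the broken geodesic turns by at least $\pi-12\eta$. Otherwise two distinct nodes share the host $X$, so their tubes are not aligned at $X$. In both cases the turning angle is at least $(A-12)\eta$.

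Cut each such corner by joining the two points at distance $\varepsilon/6$ from it. These cuts do not overlap. By (3.11), each saves a length at least $c(A-12)^2\eta^2\varepsilon$. We fix $A$ so that this exceeds $C_3\eta^2\varepsilon$.

Every run, except possibly the last one, is followed by a toll edge or by such a corner. Either one compensates for its deficit in (3.17). Hence
$$d_w\ge d_M-C_3\eta^2\varepsilon .$$

*Step 6: some path is short enough.* Let $X,X'\in\mathcal X$. If $d_M(X,X')\le r$, use the toll edge.

Suppose that $r<d_M(X,X')\le1/2$. Apply (T) to $[X,X']$. For large $C_2$ we have $t_1-t_0\ge C_0\varepsilon$, and Proposition 3.1(b) provides a chain. Let $Z,Z'$ be the hosts of its end nodes. By (3.15),
$$d_M(X,Z)\le t(Z)-t_0+C\eta^2\varepsilon,\qquad d_M(Z',X')\le t_1-t(Z')+C\eta^2\varepsilon.$$
Both distances are at most $r$ if $C_2$ is large, and this fixes $C_2$. The two toll edges and the chain have total weight at most
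$$t_1-t_0+\eta^2\mathcal A(y|_{[t_0,t_1]})+C\eta^2\varepsilon=d_M(X,X')+C\eta^2\varepsilon.$$

Finally, suppose that $d_M(X,X')>1/2$. Along a minimizing geodesic, choose points $X=x_0,x_1,\dots,x_N=X'$ with consecutive distances in $[1/10,2/5]$, such that each $x_i$ is within $h$ of some $Z_i\in\mathcal X$. This is possible by the definition of $h$. We take $Z_0=X$ and $Z_N=X'$, and we have $N\le C$.

As a function of the interior points, the length of the broken geodesic is smooth near $(x_i)$, has a bounded Hessian, and is critical at $(x_i)$. Hence
$$\sum_id_M(Z_i,Z_{i+1})\le d_M(X,X')+Ch^2.$$
Since $h^2\le\eta^2\varepsilon$, the previous case gives $d_w\le d_M+C\eta^2\varepsilon$.

As $\eta^2\varepsilon\le200\,C_2h^2/r$, the proof is complete. □

### 3.3. Proof of Corollary 2.1

The upper bound follows from Theorem 2.1(i), because $h(\mathcal X,\ell)\le\rho$.

For the lower bound, fix a geodesic segment $\gamma$ of length $2r$. Since $d\ge2$, every point of $M$ is within $\rho/2$ of the set $\{\operatorname{dist}(\cdot,\gamma)\ge\rho/8\}$. A finite $\rho/2$-dense subset $\mathcal X$ of this set has $\rho(\mathcal X)\le\rho$ and $h(\mathcal X,2r)\ge\rho/8$. Now apply Theorem 2.1(ii). □

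### 3.4. Proof of Theorem 2.2

For small $r$ we have $\mathcal G_r\subset\widehat{\mathcal G}_r\subset\mathcal G_{2r}$. By monotonicity, it suffices to treat $\mathcal G_r$ for the $O(\ln n)$ dyadic values of $r$ in the range. For each of them, the bounds below fail with probability $O(n^{-2})$, so the Borel–Cantelli lemma applies. Put
$$h_n=\Big(\frac{\ln n}{nr}\Big)^{1/(d-1)}.$$
Then $\mathcal R_n(r)=h_n^2/r$ and $1/n\le h_n\le\rho_n\le r$.

*Upper bound.* The $ah_n$-neighbourhood of a geodesic segment of length $r/C_M$ has probability at least $cr(ah_n)^{d-1}$. It is thus empty with probability at most $n^{-ca^{d-1}}$. The set of all such segments has an $h_n$-net with at most $n^C$ elements. Taking $a$ large, we get $h(\mathcal X_n,r/C_M)\le Ch_n$ with the required probability. The same argument with balls gives $\rho(\mathcal X_n)\le C\rho_n$. Theorem 2.1(i) now applies.

*Lower bound.* Let $h=ah_n$, where $a$ is now small. There are at least $c/h\ge n^{1/(2d)}$ geodesic segments of length $7r/2$ whose $h$-neighbourhoods are disjoint. For instance, take radial segments starting at a fixed distance from a given point, in directions $Ch$ apart.

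For such a segment $\gamma$, let $U$ be its $h$-neighbourhood. Let $U'$ and $U''$ be the $c_1h$-neighbourhoods of its initial and final parts of length $r$. The constant $c_1\le1/4$ is chosen so that every minimizing geodesic from $U'$ to $U''$ stays within $h/2$ of $\gamma$. Call $\gamma$ *good* if $U$ contains exactly two sample points, one in $U'$ and one in $U''$. These two points satisfy the hypotheses of (3.13), with $h/2$ in place of $h$. So one good segment forces $\mathcal E(\mathcal G_r)\ge ca^2\mathcal R_n(r)$.

Let $P_X$ be the law of $X_1$, and replace the sample by a Poisson process of intensity $nP_X$. The segments are then good independently. For large $n$, each is good with probability
$$nP_X(U')\,nP_X(U'')\,e^{-nP_X(U)}\ge n^{-Ca^{d-1}}\ge n^{-1/(4d)},$$
provided $a$ is small. Here we used that $nP_X(U')$ and $nP_X(U'')$ are of order $\ln n$.

Thus no segment is good with probability at most $\exp(-n^{1/(4d)})$. Conditioning the process to have $n$ points multiplies this probability by at most $C\sqrt n$.

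*Weights from the data.* By [2, Theorem 6], for every $k\ge2$ there is an estimator $\widehat M$, tuned from $d$ and the a priori bounds, whose expected Hausdorff distance to $M$ is $O((\ln n/n)^{k/d})$. Take $k=4d$. By Markov's inequality and the Borel–Cantelli lemma, this distance is at most $n^{-2}$ e.a.s.

Let $\tilde d$ be the path metric of the closed $n^{-2}$-neighbourhood of $\widehat M$. This neighbourhood contains $M$ and lies within $2n^{-2}$ of it. The projection onto $M$ is $(1+Cn^{-2})$-Lipschitz there [12, Theorem 4.8]. Hence $|\tilde d-d_M|\le Cn^{-2}$ on $M$.

Choose weights $\hat w$ on $\widehat{\mathcal G}_r(\mathcal X_n)$ that minimize $\max_{i,j}|d_w(X_i,X_j)-\tilde d(X_i,X_j)|$ up to $n^{-2}$. Then
$$\mathrm{Err}(\hat w)\le\mathcal E\big(\widehat{\mathcal G}_r(\mathcal X_n)\big)+Cn^{-2}.$$
Since $n^{-2}\le\mathcal R_n(r)$, the theorem follows. □

### 3.5. Proof of Corollary 2.2

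Let $\Phi_n(x)=n^{-1}\sum_jd_M(x,X_j)^k$ and $s(x)=d_M(x,x^*)$. By the assumption and compactness,
$$c\,s(x)^2\le\Phi(x)-\Phi(x^*)\le C\,s(x)^2.$$
We have $|d_M(x,X_j)^k-d_M(x^*,X_j)^k|\le Cs(x)$ and $(\ln n/n)^{1/2}\le\rho_n$. Hoeffding's inequality on a $1/n$-net of $M$ therefore gives, e.a.s. and for all $x$,
$$|(\Phi_n-\Phi)(x)-(\Phi_n-\Phi)(x^*)|\le C\rho_n\big(s(x)+\rho_n\big).$$
Let $X_{i_0}$ be the sample point nearest to $x^*$, so that $s(X_{i_0})\le C\rho_n$ e.a.s. Theorem 2.2 gives $\Phi_n(\hat x)\le\Phi_n(X_{i_0})+C\mathcal R_n(r)$. Combining these inequalities, we obtain
$$s(\hat x)^2\le C\big(\mathcal R_n(r)+\rho_n^2+\rho_ns(\hat x)\big),$$
which proves the claim. □
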